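# Random Forests with Few Inputs Grow Deep on Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of a random forest is usually estimated by assuming that its trees have logarithmic depth. We prove that this fails on noise. Take $N$ cases with $M$ independent uniform inputs and two-class labels that are independent of the inputs. Fix $c<1/4$ and let $M\le(\log N)^c$. With probability tending to one, a Gini tree of Breiman's forest puts almost all of its cases at depth at least $\exp((\log N)^c)$. This holds however many inputs are tried at each node, and for any minimum leaf size up to $N^{1/3}$. So the usual node-by-node construction takes longer than $N$ times any power of $\log N$. Some limit on $M$ is necessary. If one input is tried per node, leaf sizes are unrestricted, and $M$ exceeds a suitable power of $\log N$, then the depth at a given point is at most a power of $\log N$, with probability tending to one.

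**Keywords:** classification, tree depth, end-cut preference, lower bound

## 1. The depth of a forest

### 1.1. Introduction

Breiman (2001) grows each tree of Forest-RI on a bootstrap sample, searches $F$ randomly chosen inputs out of $M$ at each node, and does not prune. Speed is one of the advantages he claims for the method, and a small $F$ certainly makes each node cheap. The total cost also depends on how many nodes each case passes through. This paper gives a lower bound on that number which no choice of $F$ avoids.

The standard analysis is that of Louppe (2014, Chapter 5). The depth is logarithmic in the best case and linear in the worst. His average case assumes that all sizes of split are equally likely, and is again logarithmic.

On noise, the sizes are not equally likely. Splits tend to fall near the ends of a node (Breiman et al., 1984, Chapter 11), a preference studied for forests by Ishwaran (2015). Cattaneo, Klusowski and Tian (2022) show that, with a constant regression function, the first split has a nonvanishing chance of removing only a small power of $N$ cases. Behind this is the behavior of maxima of normalized sums found by Darling and Erdős (1956). These are the closest results I know, and they give no bound of the kind proved here.

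In fact, end-cut preference alone is not enough. Theorem 2.2 shows that if each node sees a fresh input, the depth is at most a power of $\log N$. The much greater depth in Theorem 2.1 comes from searching the same inputs repeatedly.

**Definition 1.1.** The *work* of a tree is the sum, over its nonterminal nodes, of the number of distinct training cases in the node.

The usual construction reads $F$ values for each case in each such node, so its running time is at least $F$ times the work.

### 1.2. Outline of paper

Section 2 states the results. Section 3 sets up the path to the center of the cube and shows that this path cannot make progress without a split of low score. Section 4 finds gaps among its cuts. Section 5 uses a gap to plant an extra low-scoring cut. Section 6 repeats the planting and shows that a low score is very unlikely to occur early. Section 7 adds a signal, Section 8 gives a conjecture, and Section 9 has concluding remarks. The concentration estimates and the upper bound are in the appendices.

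## 2. Characterizing the depth on noise

The training set consists of $N$ independent cases. The input vector is uniform on $[0,1]^M$. The label is independent of it, and equals 1 with probability $p$ and 0 otherwise, where $0<p<1$ is fixed.

A tree is grown on a bootstrap sample. Each impure node draws $F$ inputs and takes the split on them with the largest decrease in Gini impurity. The threshold is midway between adjacent values in the node. Ties are broken by a priority order on the pairs (input, set of cases sent left), which may be random but does not depend on the data. If a minimum leaf size is imposed, only splits that respect it are considered.

### 2.1. Few inputs

**Theorem 2.1.** *Fix $0<c<1/4$. Let $1\le F\le M\le(\log N)^c$, and let the minimum leaf size be at most $N^{1/3}$. With probability tending to one, the tree has a node of depth at least $\exp((\log N)^c)$ that has volume $1-o(1)$ and contains a fraction $1-o(1)$ of the bootstrap sample. Also, with probability tending to one,*

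$$\text{work}\ \ge\ \tfrac12N\exp((\log N)^c).$$

The proof occupies Sections 3–6. Increasing transformations of the inputs do not change how the cases are partitioned. So the bound on work holds for any independent continuous inputs.

### 2.2. Many inputs

**Theorem 2.2.** *Let $F=1$, with no restriction on leaf size. There is a constant $C=C(p)$ such that, if $M\ge(\log N)^C$, the leaf containing any given point has depth at most $(\log N)^C$ with probability tending to one.*

**Proof:** See Appendix III. □

Thus, for large $N$, adding useless inputs can make a tree much shallower.

## 3. Following the central path

Condition on the bootstrap sample's multiplicities. Let $n$ be the number of distinct cases in it, with inputs $\mathbf x_i$, labels $y_i$ and multiplicities $w_i$. With probability tending to one, $n\ge0.6N$ and

$$1\le w_i\le\log n,\qquad \sum w_i^2\le4n. \tag{1}$$

The *central path* $B_0\supset B_1\supset\cdots$ consists of the nodes containing the center of the cube. Generate in advance the inputs drawn and the priority order at each depth of this path, and condition on them too.

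Choose $0<\eta<1$ with $c<1/(4+\eta)$, and put

$$u=\log n,\quad r=\lceil u^{1/(4+\eta)}\rceil,\quad d=2^r,\quad \varphi=1/d,\quad \varepsilon=\varphi^{1/3},\quad v_0^2=(4+\eta)\log r.$$

Note that $d$ grows faster than any power of $u$ and more slowly than any power of $n$. From here on $n$ is large. We use only (1), that $M\le r$, that the drawn sets are nonempty, and that the minimum leaf size is at most $2n^{1/3}$.

For a region $A$, define

$$\xi_i=\frac{w_i(y_i-p)}{\sqrt{p(1-p)\sum_k w_k^2}},\qquad S(A)=\sum_{\mathbf x_i\in A}\xi_i,\qquad \mu(A)=\frac{\sum_{\mathbf x_i\in A}w_i}{\sum_k w_k}.$$

If a node $B$ is split with left child $A$, the Gini decrease is proportional to $Z^2$, where

$$Z=\frac{\mathrm{Num}}{\mathrm{Den}}=\frac{S(A)-\mu(A)S(B)/\mu(B)}{\sqrt{\mu(A)\,(1-\mu(A)/\mu(B))}}. \tag{2}$$

Call $|Z|$ the *score* of the split, and let $V_t$ be the score of the split made at $B_t$.

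**Definition 3.1.** A box is *large* if each face is at distance less than $\varphi$ from the corresponding face of the cube. A time $t<d$ is *live* if $B_t$ is large and nonterminal, and $V_s\ge v_0$ for all $s<t$.

The aim is to show that $B_d$ is large. For an interval $I$, write $I_j=\{\mathbf x:x_j\in I\}$ and $|I|_*=\max(|I|,n^{-1/2})$.

**Lemma 3.2.** *Outside an event of probability $O(n^{-1/2})$, the following hold for every input $j$, every large box $B$, and every interval $I$ contained in the $j$th side of $B$:*

(i) $\big|\mu(B\cap I_j)-|I|\big|\le\varepsilon|I|_*$;

(ii) $|S(B\cap I_j)-S(I_j)|\le\varepsilon|I|_*^{1/2}$ *and* $|S(I_j)|\le u|I|_*^{1/2}$;

(iii) *the sums of $\xi_i^2$ and of $E\xi_i^2$ over the cases in $I_j$ are at most $(1+\varepsilon)|I|_*$.*

**Proof:** See Appendix I. □

When these bounds hold, a large node has $\mu(B)=1-O(\varepsilon)$ and $|S(B)|\le2u$. It is therefore impure and gets split.

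Now single out input 1. Let $a_t$ be the left endpoint of the first side of $B_t$, and write $S(a,b]$ for $S(\{a<x_1\le b\})$. Let $Z_t(b)$ be the value of (2) at $B_t$ for threshold $b$ on input 1. If $B_t$ is large and $a_t+n^{-1/2}\le b\le2\varphi$, Lemma 3.2 shows that this split respects the leaf size and that

$$Z_t(b)=\frac{S(a_t,b]}{\sqrt{b-a_t}}+O(\varepsilon u). \tag{3}$$

The next lemma says that high-scoring splits alone do not move a face far.

**Lemma 3.3.** *With probability tending to one, $B_{t+1}$ is large for every live $t$ with $V_t\ge v_0$.*

**Proof:** See Appendix II. □

It remains to rule out a live time with $V_t<v_0$.

## 4. Gaps among the cuts

**Definition 4.1.** A *visit* is a point $a_t$ with $t$ live. It is *$v$-slow* if, for some such $t$, input 1 is drawn at time $t$ and $V_t\le v$.

By (3), the partial sums starting at a slow visit stay inside a square root boundary. Such boundaries were studied by Breiman (1967). The name is borrowed from the slow points of Brownian motion (Davis, 1983).

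Put

$$L=\lceil(\log r)^2\rceil,\qquad R=L^4r^2,\qquad m=\lfloor\eta u/30\rfloor.$$

**Definition 4.2.** A *cell* is a dyadic interval $[z,z+\ell)$ with $0\le z<\varphi$ and $n^{-1/4}\le\ell\le\varphi^2$. It is *isolated* if there is no visit in $[z-R\ell,z-\ell)$. The *height* of an isolated cell is the number of isolated cells containing it, itself included.

Isolated cells of equal height are disjoint. Whether a cell is isolated, and its height, depend only on the visits to the left of $z-\ell$.

**Lemma 4.3.** *Outside an event of probability $O(n^{-\eta/108})$, every visit lies in at least $m$ isolated cells.*

**Proof:** See Appendix II. □

## 5. Planting a cut

Put $\delta=1/(2r)$. For a cell $I=[z,z+\ell)$, define

$$\lambda=Lr^2\ell,\qquad J'=(z+\lambda,\,z+L\lambda],\qquad J''=(z+L\lambda,\,z+L^2\lambda].$$

Let $J$ be the closure of $J'\cup J''$. Then $J\subset[0,2\varphi]$ and $|J''|=L|J'|$. Let $\psi$ vanish outside $J$, rise linearly on $J'$ to the value $\sqrt{|J'|}$, and fall linearly to zero on $J''$.

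For $\theta$ a multiple of $\delta/10$ in $[-3v_0,3v_0]$, *deform* the data by the map

$$x_{i1}\ \longmapsto\ x_{i1}+\theta\,\xi_i\,\psi(x_{i1}). \tag{4}$$

Labels and other inputs are unchanged. Since $\theta\xi_i\psi'=o(1)$, this is a bijection that moves cases only within $J$. It imitates the shift of a Brownian path used by Cameron and Martin (1944). A superscript $\theta$ marks quantities computed from the deformed data.

**Lemma 5.1.** *Outside an event of probability $O(n^{-1/2})$, the following holds for every cell, every $\theta$ as above, every large $B$ whose first side contains $J$, and every $b\in J$. With $A=B\cap\{x_1\le b\}$,*

$$|S^\theta(A)-S(A)+\theta\psi(b)|\le\varepsilon\sqrt\lambda,\qquad|\mu^\theta(A)-\mu(A)|\le\varepsilon\lambda.$$

**Proof:** See Appendix I. □

Let $G$ be the event on which the conclusions of Lemmas 3.2, 4.3 and 5.1 all hold.

**Definition 5.2.** The cell $I$ *launches a $v$-cut* if there is a live time $s$ with

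$$a_s\in[z-\ell,z+\ell),\qquad \lambda/2\le a_{s+1}-a_s\le2L^2\lambda,\qquad V_s\le v.$$

**Lemma 5.3.** *There is $q=r^{-3-\eta/2-o(1)}$ with the following property. Take a cell $I$, a height $h$, and $v\in[v_0,v_0+1]$. Let $\mathcal E$ be the event that $G$ holds and that $I$ is isolated, has height $h$, and contains a $v$-slow visit. Let $\mathcal E'$ be the event that $I$ is isolated, has height $h$, and launches a $(v+\delta)$-cut. Then $P(\mathcal E')\ge qP(\mathcal E)$.*

**Proof:** Take data in $\mathcal E$, and let $t$ be the first time that gives a $v$-slow visit in $I$. By isolation, each time $s\le t$ is either *far*, meaning $a_s<z-R\ell$, or *near*, meaning $a_s\ge z-\ell$. We find a $\theta$ that deforms the data into $\mathcal E'$.

*The sign of $\theta$.* If there are no far times, take $\theta>0$. Otherwise let $s_0$ be the last far time, and put $\Delta=a_{s_0+1}-a_{s_0}\ge(R-1)\ell$. By (3),

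$$|S(a_{s_0},a_{s_0+1}]|\ge(v_0-1)\sqrt\Delta.$$

So one of the points $e\in\{a_{s_0},a_{s_0+1}\}$ satisfies

$$|S(e,a_t]|\ge v_0\sqrt\Delta/3. \tag{5}$$

Give $\theta$ the sign of $S(e,a_t]$. By interchanging the classes if necessary, assume that this sign is positive.

*The size of $\theta$.* Define

$$g(\theta)=\sup_{b\in J}\frac{|S(a_t,b]-\theta\psi(b)|}{\sqrt{b-a_t}}.$$

This function is 1-Lipschitz, since $\psi(b)\le\sqrt{b-a_t}$. Slowness and (3) give $g(0)\le v+o(\delta)$. Taking $b=z+L\lambda$ gives $g(3v_0)\ge(2-o(1))v_0$. Hence some allowed $\theta>0$ has

$$v+\delta/5\le g(\theta)\le v+3\delta/10. \tag{6}$$

Now run the original and deformed paths side by side. While they agree, their nodes contain the same cases. The only splits that can be new are those on input 1 with a threshold in $J$. By Lemma 3.2(i), each node up to time $t$ has unmoved cases within $\ell$ of $J$ on both sides. So for $s<t$ the original split is still available, with the same threshold. The deformed path either repeats it or makes a new split of score at least $V_s$.

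*Far times do not change.* Let $s$ be far, with input 1 drawn, and let $b\in J$. We bound $Z_s^\theta(b)$ on both sides.

The deformation takes class 1 cases out of the left child and brings class 0 cases in. Let the child have class masses $\alpha_1,\alpha_0$ with sum $\alpha$, and let $\pi$ be the class 1 proportion of the node. Then Num is a positive multiple of $(1-\pi)\alpha_1-\pi\alpha_0$. Suppose Num is positive after the deformation, and undo the changes.

- Removing class 0 mass increases Num and decreases Den, because $\alpha<\mu(B_s)/2$.
- Adding class 1 mass increases $\log\mathrm{Num}$ at rate at least $1/\alpha$, and $\log\mathrm{Den}$ at rate at most $1/(2\alpha)$.

So if the child has changed and $Z_s^\theta(b)>0$, then $Z_s^\theta(b)<Z_s(b)\le V_s$.

For the other side, compare $b$ with the threshold $e$. We have

$$\mathrm{Num}_s(e)\ge-V_s\,\mathrm{Den}_s(e)-2un^{-1/4}. \tag{7}$$

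If $e-a_s\ge n^{-1/2}$, this holds because $e$ was a candidate at time $s$. Otherwise it follows from Lemma 3.2. Next, $L^2\lambda=o(\Delta)$, so $b-e\le2\Delta$. Lemmas 3.2 and 5.1 give

$$\mathrm{Num}_s^\theta(b)-\mathrm{Num}_s(e)=S(e,a_t]+\big(S(a_t,b]-\theta\psi(b)\big)+O(\varepsilon u\sqrt\Delta).$$

The middle term is $o(v_0\sqrt\Delta)$ by (6). By (5), the right side is at least $v_0\sqrt\Delta/4$, which exceeds $2un^{-1/4}$. Also $\mathrm{Den}_s^\theta(b)\ge\mathrm{Den}_s(e)$. With (7), this gives $Z_s^\theta(b)>-V_s$.

Every new split thus has score less than $V_s$, and the original split is repeated.

*A cut is launched.* For near $s$ and $b\in J$, Lemmas 3.2 and 5.1 give

$$Z_s^\theta(b)=\frac{S(a_s,b]-\theta\psi(b)}{\sqrt{b-a_s}}+O(\varepsilon u). \tag{8}$$

If the deformed path reaches $B_t$, then by (6) and (8) some threshold in $J$ has score above $v$, and so beats all the original candidates. There is therefore a first time $s\le t$ at which a new split is made. This time is near, and it is live for the deformed data.

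Let $V'\ge V_s$ be the new score. Input 1 is drawn at time $s$, so $|S(a_s,a_t]|\le(V_s+1)\sqrt{2\ell}$. This follows from (3), or from Lemma 3.2(ii) if $a_t-a_s<n^{-1/2}$. By (8),

$$V'\le g(\theta)+\frac{2(V'+1)}{r\sqrt L}+O(\varepsilon u).$$

Since $v_0=o(\sqrt L)$, it follows that $V'\le v+\delta$. The new threshold is within $\ell$ of $J$, so $I$ launches a $(v+\delta)$-cut. The visits to the left of $z-\ell$ have not changed, so $I$ is still isolated with height $h$. The deformed data are in $\mathcal E'$.

*The cost in probability.* Put $y'=S(J')/\sqrt{|J'|}$ and $y''=S(J'')/\sqrt{|J''|}$. Slowness gives $y''=O(v_0)$. By Lemma 3.2(iii), the logarithm of the Jacobian of (4) satisfies

$$\begin{aligned}\sum_i\log\big(1+\theta\xi_i\psi'(x_{i1})\big)&\ge\theta y'-\theta y''/\sqrt L-(\tfrac12+o(1))\theta^2\\&\ge-\tfrac12(y'-\theta)^2-o(v_0^2).\end{aligned}$$

Now $(y'-\theta)\sqrt{|J'|}$ is the increment of $S(a_t,b]-\theta\psi(b)$ across $J'$. Its absolute value is at most $g(\theta)(\sqrt{L\lambda}+\sqrt\lambda)$. So $|y'-\theta|\le(1+o(1))v_0$, and the Jacobian is at least $r^{-2-\eta/2-o(1)}$.

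There are $r^{1+o(1)}$ values of $\theta$. One of them serves for a part of $\mathcal E$ of probability at least $r^{-1-o(1)}P(\mathcal E)$, and it maps that part injectively into $\mathcal E'$. Given the labels, the inputs have Lebesgue measure as their law. Changing variables completes the proof. □

## 6. Counting the cuts

A planted cut starts at a slow visit, so the planting can be repeated. Each round costs a factor $q$ and gains a choice among many heights. Counting by local modification in this way is in the spirit of the pattern theorem of Kesten (1963).

Let $K(v,h)$ be the number of isolated cells of height $h$ that contain a $v$-slow visit. Let $K'(v,h)$ be the number that launch a $v$-cut.

**Lemma 6.1.** *Always $K(v,h)\le d$ and $\sum_hK'(v,h)\le Ld$. On $G$, for $h\le m$, the count $K(v,h)$ is nondecreasing in $h$, and*

$$\sum_{h'\le h}K'(v,h')\le L\,K(v,h). \tag{9}$$

**Proof:** There are at most $d$ live times. The length of a cut determines the length of a launching cell within a factor $4L^2$, and there are at most two possible cells of each length. So each live time accounts for at most $L$ launching cells. This proves the first two bounds.

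On $G$, every visit lies in nested isolated cells of heights $1,\dots,m$. This gives the monotonicity.

For (9), suppose that times $s<s'$ account for launching cells of heights at most $h$. Both $a_s$ and $a_{s'}$ are $v$-slow. Let $I=[z,z+\ell)$ be such a cell for $s$. Then $a_s<z+\ell\le a_{s'}$ and $a_{s'}-a_s>\ell$. Any cell containing both visits must therefore strictly contain $I$, and if it is isolated its height is less than $h$. So the two visits lie in different isolated cells of height $h$. □

**Proof of Theorem 2.1:** Put $H=\lfloor m/(3r)\rfloor$. By the choice of $r$,

$$qH=r^{\eta/2-o(1)}\ge2L.$$

For $0\le k\le2r$, define

$$e_k=E\big[K(v_0+k\delta,\,1+kH)\,\mathbf 1_G\big].$$

For $k<2r$, sum Lemma 5.3 over all cells and over the $H$ heights in $(1+kH,\,1+(k+1)H]$. With Lemma 6.1 this gives

$$qHe_k\le Le_{k+1}+Ld\,P(G^c),$$

so $e_k\le\frac12e_{k+1}+\frac12dP(G^c)$. Since $e_{2r}\le d$,

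$$e_0\le4^{-r}d+dP(G^c)=O(1/d).$$

On $G$, a $v_0$-slow visit forces $K(v_0,1)\ge1$. So the probability that some live time draws input 1 and has $V_t\le v_0$ is $O(1/d)$. The same argument applies to each input. Thus, outside an event of probability $O(M/d)$, every live time has $V_t>v_0$.

By Lemmas 3.2 and 3.3 and induction on $t$, with probability tending to one all times $t<d$ are live and $B_d$ is large. Then $B_d$ has volume at least $1-2M\varphi$ and $\mu(B_d)=1-O(\varepsilon)$. By (1), it contains $(1-o(1))n$ distinct cases, and so does each of its $d$ ancestors. Finally, $d\ge\exp((\log N)^c)$. □

## 7. Noise on top of a signal

Breiman (2001, Section 8) alters 5% of the labels and finds little loss of accuracy. The effect on the work can be large, even for the simplest signal.

**Corollary 7.1.** *Keep the bounds on $c$, $M$ and leaf size in Theorem 2.1. Add an independent fair binary input, and let the label equal this input, flipped independently with fixed probability $0<p<1/2$. Each node draws $F$ of the $M+1$ inputs, and draws again if it gets only a constant one. Then the expected work is at least*

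$$(1-o(1))\,\frac{F}{2(M+1)}\,N\exp((\log N)^c).$$

**Proof:** With probability $F/(M+1)$, the root draws the binary input. With probability tending to one, that input has score of order $\sqrt N$. By Hoeffding's inequality and (1), all other splits of the root have score $O(\log N)$, again with probability tending to one.

Condition on the binary values and the multiplicities. Each side of the binary split is then a pure noise problem, and with probability tending to one it meets the requirements of Section 3. Apply the proof of Theorem 2.1 to both sides. □

Without the flips, a tree whose root draws the binary input stops after one split.

## 8. Conjecture: the exponent is one half

This section is heuristic. Represent the peaks of $|Z_t|$ by a unit Poisson process in the plane. One coordinate is the logarithm of the size of the cut. The other is a rank, with smaller rank meaning higher score. The tree takes the peak of smallest rank. Suppose this renews all peaks at smaller sizes and leaves the others alone.

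Let $T(u,\beta)$ be the expected number of cuts needed to remove all peaks of log size below $u$ and rank below $\beta$. Then

$$T(u,\beta)=\int_0^u\!\!\int_0^\beta\big(1+T(u',\beta')\big)\,d\beta'\,du',\qquad\text{so}\qquad 1+T=\sum_{k\ge0}\frac{(\beta u)^k}{(k!)^2}.$$

The sum grows roughly like $\exp(2\sqrt{\beta u})$, and a balanced split has rank of constant order. I conjecture that for fixed $M$ the typical depth is $\exp((\log N)^{1/2+o(1)})$.

## 9. Remarks and conclusions

With few inputs and pure noise, neither random input selection nor a minimum leaf size as large as $N^{1/3}$ brings the depth down to a power of $\log N$. Requiring each child to hold a fixed fraction of its parent does so at once. The difference between the two kinds of size restriction is therefore larger than any logarithmic factor.

The results are asymptotic, and I have not estimated the sample size at which the effect becomes important. The bound on time applies to constructions that scan each node, not to every algorithm that could produce the same tree. A matching upper bound for fixed $M$ is open, as is the extension to smoothly varying class probabilities.

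## Appendix I: Uniform estimates

**Proof of Lemmas 3.2 and 5.1:** There are $n^{1/4+o(1)}$ deformations. Outside an event of probability $O(n^{-1/2})$, no two cases are within $n^{-3}$ in any coordinate, either in the data or after any one deformation. Rounding all endpoints to multiples of $n^{-3}$ then changes each sum by $O(M)$ terms, which is negligible. This leaves $\exp(O(Mu))$ sums of independent terms.

By Bernstein's inequality, a sum with variance $\sigma^2$ and terms bounded by $\tau$ is within $O(\sigma u^{3/4}+\tau u^{3/2})$ of its mean, except with probability $\exp(-u^{3/2})$. Since $M=O(u^{1/4})$, this holds for all the sums at once. It remains to list the means and variances.

- For (i), the mean is $|I|(1+O(M\varphi))$. For (iii), it is $|I|$. In both, $\sigma^2=O(u^2|I|/n)$ and $\tau=O(u^2/n)$.
- For (ii), the means are zero and $\tau=O(u/\sqrt n)$. The variances are at most $2M\varphi|I|$ and $|I|$.
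- For Lemma 5.1, given its label, case $i$ crosses $b$ with probability $|\theta\xi_i|\,(\psi(b)+O(|\theta\xi_i|))$. Its other inputs lie in $B$ with probability $1-O(M\varphi)$. Since $\sum E\xi_i^2=1$, the change in $S(A)$ has mean $-\theta\psi(b)+o(\varepsilon\sqrt\lambda)$. Its variance is at most $u^{O(1)}\sqrt{\lambda/n}$, and $\tau=O(u/\sqrt n)$. The total $\mu$-mass that crosses has mean at most $u^{O(1)}\sqrt{\lambda/n}$, and its terms are nonnegative and at most $u/n$.

Since $\lambda\ge n^{-1/4}$ and $\varepsilon=\varphi^{1/3}=n^{-o(1)}$, the stated bounds follow. □

## Appendix II: Intervals with high scores

Put $\kappa=\eta/200$ and $\gamma=(1-\kappa)/2$. Fix an input $j$ and write $S(I)$ for $S(I_j)$. Condition on input vectors for which the bound on the sums of $E\xi_i^2$ in Lemma 3.2(iii) holds. Sums over disjoint intervals are then independent.

For a point $x$, a length $\rho\ge n^{-2/5}$, and $0\le y\le u$,

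$$P\left(\sup_{I\ni x,\ \rho\le|I|\le2\rho}\frac{|S(I)|}{\sqrt{|I|}}\ge y\right)=O\big(e^{-(1-\kappa/2)y^2/2}\big). \tag{A1}$$

To see this, use a mesh of spacing $\zeta^3\rho$, with $\zeta$ a small constant. On the event in (A1), one of two things happens. Either one of $O(1)$ intervals with endpoints on the mesh has normalized sum at least $(1-2\zeta)y$ in absolute value, or a partial sum within one of $O(1)$ mesh steps reaches $\zeta y\sqrt\rho$ in absolute value. The maximal form of Bernstein's inequality bounds both probabilities. Its linear term is negligible, since the summands are $O(u/\sqrt n)$.

For an interval $I$ of length at least $n^{-1/3}$ and $x\in I$, consider the subintervals $I'\ni x$ of length at least $|I|/(2d^2)$. Let $U_I(x)$ be the supremum of $|S(I')|/\sqrt{|I'|}$ over them, truncated at $u$. Let $Q(I)$ be the average of $U_I^2$ over $I$. There are $O(r)$ dyadic ranges of lengths, so (A1) and Jensen's inequality give

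$$Ee^{\gamma U_I(x)^2}=O(r),\qquad Ee^{\gamma Q(I)}=O(r). \tag{A2}$$

In the deterministic steps below, assume that the bounds of Lemma 3.2 hold.

**Proof of Lemma 3.3:** By Chebyshev's inequality we may assume $|S([0,1]^M)|\le\sqrt{v_0}$. Then $S(B)=o(v_0)$ for all large $B$. Suppose a cut of score at least $v_0$ moves a left face of a large node from $a$ to $b\le1/2$, where $b-a\ge n^{-1/2}$. By (2),

$$S((a,b])^2/(b-a)\ge(1-b-o(1))\,v_0^2. \tag{A3}$$

If the conclusion of the lemma fails, some face moves a distance at least $\varphi$ in at most $d$ cuts, all of score at least $v_0$. Say it is a left face, with final position $b$.

If $b>\kappa$, the last cut covers the point $\kappa/2$ and has length at least $\kappa/2$. By (A1) and (A3), this has probability $O(r^{-(1-\kappa)(1+\eta/4)})=o(1/r)$.

If $b\le\kappa$, note that cuts shorter than $1/(2d^2)$ cover at most half of $[0,\varphi]$. On the rest, $U_{[0,1]}^2\ge(1-2\kappa)v_0^2$. By (A2) and Markov's inequality, this has probability $O(r^{1-(1-3\kappa)(2+\eta/2)})=o(1/r)$.

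Sum over the $2M\le2r$ faces. □

**Proof of Lemma 4.3:** Let $\|I\|$ be the supremum of $(\sum S(I')^2)^{1/2}$ over families of at most $d$ disjoint subintervals $I'$ of $I$. By Minkowski's inequality, this is subadditive when $I$ is divided into intervals. Also,

$$\|I\|^2\le|I|\,(Q(I)+1). \tag{A4}$$

Indeed, a subinterval of length at least $|I|/(2d^2)$ contributes at most the integral of $U_I^2$ over it. The shorter ones contribute at most $u^2|I|/(2d)$ in all.

Fix a visit $a$, and consider the distances from $a$ to earlier visits. Let $\rho_0$ be the least such distance that is at least $n^{-1/4}$. Let $\rho_i$ be the least that is at least $2\rho_{i-1}$, for as long as one exists. Put

$$k=\left\lceil\frac{u}{(8+\eta)\log r}\right\rceil.$$

First suppose that $\rho_k$ does not exist. If the cell of length $\ell$ containing $a$ is not isolated, some distance lies in $(\ell,(R+1)\ell)$. Then $\rho_i/(R+1)<\ell<2\rho_i$ for some $i<k$. So the number of isolated cells containing $a$ is at least

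$$\frac{u}{4\log2}-2r-1-k(\log_2R+3)=\frac{u}{\log2}\left(\frac14-\frac2{8+\eta}-o(1)\right)\ge m.$$

It remains to bound the probability that $\rho_k$ exists for some visit $a$. In that case, consider the $k$ intervals $(a-\rho_i,a-\rho_{i-1}]$. If one of them has no visit in its middle third, take the single cut covering that third, and call it a *simple piece*. Otherwise divide the interval at such a visit into two *compound pieces*. This gives $k_1$ simple and $2k_2$ compound pieces, with $k_1+k_2=k$. The pieces are disjoint, and those from the $i$th interval have length at least $\rho_i/6$.

Each piece $P$ consists of at most $d$ cuts of score at least $v_0$. Those shorter than $n^{-1/2}$ have negligible total length. By (3), $\|P\|\ge(1-o(1))v_0\sqrt{|P|}$. For a simple piece, the same bound holds for $|S(P)|$.

Round $a$ up to a multiple $z$ of $n^{-1/4}$. Divide the line to its left into *blocks* at the points $z-(1+\kappa^2/12)^in^{-1/4}$, $i\ge0$. Only $O(u)$ blocks meet $[0,1]$. The endpoints of a piece $P$ lie in two blocks $E_1,E_2$, each of length at most $\kappa^2|P|$. Call the interval $C$ between these blocks the *core* of $P$.

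For a compound piece put $Q^*=Q(C)$. For a simple piece put $Q^*=\min(u^2,S(C)^2/|C|)$; in this case $Ee^{\gamma Q^*}=O(1)$ for fixed $C$, by (A1). Subadditivity and (A4) give

$$(1-o(1))v_0\le\sqrt{Q^*+1}+\kappa\sqrt{Q(E_1)+1}+\kappa\sqrt{Q(E_2)+1}.$$

By the Cauchy–Schwarz inequality,

$$Q^*+\kappa Q(E_1)+\kappa Q(E_2)\ge(1-2\kappa)v_0^2. \tag{A5}$$

Now fix $z$ and the types and end blocks of all the pieces. There are $n^{1/4}r^{o(k)}$ such choices, since $O(k)$ blocks are chosen from $O(k\log r)$. The cores and the distinct end blocks are disjoint, so their variables are independent. Each end block serves at most two pieces.

Sum (A5) over the pieces and apply the exponential Markov inequality with parameter $\gamma$. By (A2), with Jensen's inequality for the end blocks, the probability is at most

$$O(1)^k\;r^{2k_2+4\kappa k}\;r^{-(1-3\kappa)(2+\eta/2)(k_1+2k_2)}\le O(1)^k\,r^{-(2+2\eta/5)k}.$$

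The sum over all choices is at most $n^{1/4}r^{-(2+\eta/3)k}\le n^{-\eta/108}$. □

## Appendix III: Fresh inputs

**Proof of Theorem 2.2:** Assume (1), and keep $u=\log n$. Call a node with $n'$ distinct cases *typical* if its total weight is at most $3n'$ and each class has at least $\min(p,1-p)n'/2$ cases. We first show that there are constants $C_1,C_2$ with the following property. If a typical node with $n'\ge u^{C_2}$ is split on fresh independent uniform values $x_i$, then with probability at least $u^{-C_1}$ both children have at most $4n'/5$ cases.

Let $\bar y$ be the weighted mean label in the node, and put

$$\chi_i=w_i(y_i-\bar y),\qquad\sigma^2=\sum\chi_i^2,\qquad T(b)=\sum_{x_i\le b}\chi_i.$$

Then $|\chi_i|\le u$, and $\sigma^2$ is at least a constant times $n'$. The split maximizes $\Gamma(b)=T(b)^2(1/W_1+1/W_2)$, where $W_1,W_2$ are the weights of the children. Since $\sum\chi_i=0$, the process $T(b)/(1-b)$ is a martingale.

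For a large constant $A$, the following hold together with probability at least $0.9$:

- There is no value below $1/(An')$.
- Every nonempty left child $\{x_i\le b\}$ with $b\le1/4$ has at least $n'b/A$ cases. This is automatic for $n'b\le A$, and otherwise follows from binomial tail bounds on dyadic ranges.
- $T(b)^2\le A'\sigma^2b\log u$ for all $b\le1/4$, where $A'$ is another large constant.

For the last statement, treat dyadic ranges of $b$ separately. On the $O(u)$ ranges with $n'b\ge u^3$, Doob's inequality and Bernstein's exponential moment bound give failure probability $O(u^{-2})$ each. On the other $O(\log u)$ ranges above $1/(An')$, Doob's $L^2$ inequality gives $O(1/(A'\log u))$ each.

The same holds at the right end. By Chebyshev's inequality, with probability tending to one each outer quarter contains at least $n'/5$ cases, and the middle half carries at least a quarter of $\sum\chi_i^2$. All these events depend only on which cases lie in the outer quarters and on their values. Together they have probability at least $1/2$, and they imply

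$$\Gamma(b)=O(\sigma^2\log u/n')\qquad\text{for } b\notin(1/4,3/4).$$

Given the outer quarters, $T(1/2)$ is a constant plus $\frac12\sum\pm\chi_i$ over the middle cases, with independent fair signs. Also $\Gamma(1/2)\ge T(1/2)^2/n'$. A deviation of order $\sigma\sqrt{\log u}$ in the direction of the constant is therefore enough to beat both outer quarters. The Berry–Esseen error is $O(u/\sqrt{n'})$. So this deviation has probability at least $2u^{-C_1}$, if we choose first $C_1$ and then $C_2$ large. The claim follows.

Put $D=\lceil u^{C_1+2}\rceil$. If $M\ge D^2u$, the first $D$ inputs drawn along the path to the given point are distinct with probability tending to one. Condition on them. Each is then fresh when it is used.

Apply Bernstein's inequality to all boxes in these inputs, as in Appendix I; there are $\exp(O(Du))$ of them after rounding. If $C_2\ge C_1+7$, then with probability tending to one every box containing at least $u^{C_2}$ cases is typical.

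At most $5u$ reductions by a factor $4/5$ are needed. With probability tending to one, the path therefore reaches a node with fewer than $u^{C_2}$ cases within $D$ steps. It ends within $u^{C_2}$ further steps. □
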